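# Sharp Thresholds for Maximizer-Free KL Calculus and Sequential Convergence in Federated Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence of the iterates of a minimax method is usually derived from a Kurdyka–Łojasiewicz (KL) inequality for the max function. A recent paper on the federated method FFMDR obtains this inequality from the slices of the objective, provided their KL constants are continuous in the dual variable. We determine how far that hypothesis can be relaxed.

We consider strongly concave objectives whose smooth part has a Lipschitz gradient. The slices have KL exponent $\alpha\in[\frac12,1)$ on a fixed neighborhood, but their constants may decay like the $\gamma$-th power of the distance to the maximizer. We prove that the worst-case exponent of the max function is exactly $\alpha(1+\gamma)$ when this number is below one. In that range, FFMDR with exact local solves, full participation and a small stepsize converges if the objective is bounded below and the hypothesis holds at a cluster point. For $\gamma>0$ we find its exact worst-case rate. When $\alpha(1+\gamma)\ge1$, we construct an instance on which the iterates accumulate on a whole circle.

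For convex slices, and for $C^2$ objectives with $\alpha=\frac12$, the worst-case exponent is discontinuous in $\gamma$. It equals $\alpha$ for $\gamma<1-\alpha$ and jumps to $1-(1-\alpha)^2$ at $\gamma=1-\alpha$. Finally, at a strict local minimizer, every hypothesis of this type, including the original one, forces a local saddle point.

## 1 Introduction

Adversarial training, robust learning and AUC maximization lead to problems of the form

$$\min_{x\in\mathbb R^l}G(x),\qquad G(x):=\max_{y\in\mathbb R^d}F(x,y),\qquad F(x,y):=f(x,y)+g(x),\tag{1}$$

where $f$ is smooth and strongly concave in $y$, and $g$ is proper and closed. Small gradients do not imply that the model parameters converge. This stronger property, called sequential convergence, is usually proved with a KL inequality involving $G$. Since $G$ is defined through a maximizer that is not known explicitly, the inequality is difficult to check.

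The paper introducing the Fast Federated Minimax Douglas–Rachford method, FFMDR (Anonymous, n.d.), offers a maximizer-free test. Its Proposition 3 states that $G$ inherits the KL exponent $\alpha$ of the slices $F(\cdot,y)$ if their KL constants are continuous in $y$.

Continuity fails in simple cases. Near the origin, let $F(x,y)=yx^2-y^2/2$. Every slice has exponent $\frac12$, but for $y>0$ the best constant is $2\sqrt y$. The max function $x^4/2$ has exponent $\frac34$. We therefore ask how fast the constants may decay before the exponent is lost, and how fast before sequential convergence is lost. Table 1 gives the answers for polynomial decay.

**Table 1:** Worst-case KL exponent of $G$ at a stationary point under Assumptions 1 and 2. The slices have exponent $\alpha\in[\frac12,1)$ and constants of order $\|y-\bar y\|^\gamma$, where $\bar y$ is the maximizer. "None" means that some instance has no exponent below one.

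| | $\gamma=0$ | $0<\gamma<1-\alpha$ | $1-\alpha\le\gamma<\frac{1-\alpha}{\alpha}$ | $\gamma\ge\frac{1-\alpha}{\alpha}$ |
|---|---|---|---|---|
| Anonymous (n.d.) | $\alpha$ | not covered | not covered | not covered |
| Ours, general | $\alpha$ | $\alpha(1+\gamma)$ | $\alpha(1+\gamma)$ | none; iterates may not converge |
| Ours, convex slices | $\alpha$ | $\alpha$ | $\alpha(1+\gamma)$ | none |
| Ours, $f\in C^2$, $g=0$, $\alpha=\frac12$ | $\frac12$ | $\frac12$ | $\frac{1+\gamma}2$ | none |

### 1.1 Contributions

We prove a calculus rule for any nondecreasing, doubling rate of decay of the slice constants (Theorem 1). It yields an integral condition that guarantees sequential convergence of FFMDR with exact local solves and full participation (Theorem 3).

Our main construction shows that both results are optimal (Theorem 4). It uses one client, at most four primal variables, and one dual variable that enters through a bilinear coupling. Any decay of the constants to zero can destroy the exponent $\alpha$. Whenever the integral condition fails, the iterates can fail to converge.

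We then identify three classes in which the exponent survives any decay slower than $\|y-\bar y\|^{1-\alpha}$: convex slices, semialgebraic max functions at strict local minimizers, and $C^2$ objectives with $\alpha=\frac12$ (Theorem 5). Theorem 6 gives examples at and beyond this threshold.

We also show that, at a strict local minimizer of $G$, slice inequalities on a fixed neighborhood can hold only at a local saddle point (Theorem 2). This restriction applies to the original rule as well as to ours.

### 1.2 Related work

**KL calculus.** Li & Pong (2018) developed calculus rules for KL exponents, and Josz & Ouyang (2026) give rules based on composition and symmetry. Yu et al. (2022) treated inf-projections, observed that suprema can increase the exponent, and asked for conditions under which they preserve it.

The closest results to ours are Proposition 3 of Anonymous (n.d.) and the two-sided Polyak–Łojasiewicz rule of Yang et al. (2020). Both need locally uniform constants. The first case in our proof of Theorem 1 is the argument of that Proposition 3. Ma et al. (2026) relate the exponent of the max function to a KL inequality in $(x,y)$ jointly, which is a different hypothesis from one on slices.

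**Sequential convergence.** Chen et al. (2021) proved convergence of minimax iterates under a KL assumption. Our upper bound for FFMDR combines Theorem 1 with the standard argument of Attouch & Bolte (2009) and the Douglas–Rachford envelope analysis of Themelis & Patrinos (2020).

Integrability of the inverse slope is a known description of the KL property (Bolte et al., 2010), and spirals are the classical obstruction to convergence (Absil et al., 2005). What is new in our example is that the spiral occurs in $G$ while every slice satisfies the prescribed inequality.

**Other ideas used.** The proof of Theorem 2 differentiates an optimal value with respect to a parameter, in the spirit of Struwe (1988). The $C^2$ case of Theorem 5 is related to the rigidity of $C^2$ Polyak–Łojasiewicz functions (Rebjock & Boumal, 2025). The passage from growth to a gradient inequality at strict semialgebraic minimizers is known (see Phạm, 2020), and we include its short proof.

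## 2 Preliminaries

We write $\partial$ for the limiting subdifferential and use its standard calculus (Rockafellar & Wets, 1998). A point is stationary if its subdifferential contains zero. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of the running variables. We write $A\asymp B$ when $A\lesssim B\lesssim A$.

**Assumption 1.** *The gradient of $f$ is $L_f$-Lipschitz, $f(x,\cdot)$ is $\mu$-strongly concave for every $x$, and $g$ is proper and closed.*

Put $\kappa=L_f/\mu$ and $L=L_f(1+\kappa)$. The following facts are standard (Lin et al., 2020).

**Proposition 1.** *Under Assumption 1, the maximizer $y(x)$ is unique and $\kappa$-Lipschitz. The function $\max_yf(\cdot,y)$ has the $L$-Lipschitz gradient $\nabla_xf(x,y(x))$. Consequently $\partial G(x)=\nabla_xf(x,y(x))+\partial g(x)$.*

**Definition 1.** *The function $G$ has KL exponent $\theta\in[0,1)$ at $\bar x$ if there are $c,\delta>0$ such that*
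$$\operatorname{dist}(0,\partial G(x))\ge c\,(G(x)-G(\bar x))^\theta$$
*whenever $\|x-\bar x\|<\delta$ and $0<G(x)-G(\bar x)<\delta$.*

**Definition 2.** *A modulus is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ with $\omega(2r)\lesssim\omega(r)$. The power modulus is $\omega_\gamma(r)=\min\{r,1\}^\gamma$.*

Throughout, $\alpha\in[\frac12,1)$ and $q:=1/(1-\alpha)$. Thus $q\ge2$ and $\alpha q=q-1$. Given $\bar x\in\operatorname{dom}g$, set $\bar y=y(\bar x)$ and define the normalized slices

$$\varphi_y(x):=F(x,y)-F(\bar x,y).$$

**Assumption 2** (at $\bar x$, with modulus $\omega$). *There are $c,\delta>0$ such that, whenever $\|x-\bar x\|<\delta$, $\|y-\bar y\|<\delta$ and $0<\varphi_y(x)<\delta$,*

$$\operatorname{dist}(0,\partial\varphi_y(x))\ge c(y)\,\varphi_y(x)^\alpha,\qquad c(y)=\begin{cases}c,&y=\bar y,\\ c\,\omega(\|y-\bar y\|),&y\ne\bar y.\end{cases}\tag{2}$$

Thus every nearby slice has exponent $\alpha$ at $\bar x$. The continuity hypothesis of Anonymous (n.d.) implies Assumption 2 with $\omega\equiv1$.

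## 3 Maximizer-free KL calculus

Define

$$\psi(\Delta):=\Delta^\alpha\omega(\Delta^\alpha),\qquad I(\omega):=\int_0^1\frac{d\Delta}{\psi(\Delta)}=q\int_0^1\frac{dh}{\omega(h^{q-1})}.\tag{3}$$

For power moduli, $I(\omega_\gamma)$ is finite exactly when $\alpha(1+\gamma)<1$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For $x$ near $\bar x$ with $G(x)-G(\bar x)$ positive and small,*

$$\operatorname{dist}(0,\partial G(x))\gtrsim\psi\big(G(x)-G(\bar x)\big).$$

*In particular, if $\omega=\omega_\gamma$ and $\alpha(1+\gamma)<1$, then $G$ has KL exponent $\alpha(1+\gamma)$ at $\bar x$.*

The next theorem describes where hypotheses on slices can hold. Its condition follows from Assumption 2 for every modulus.

**Theorem 2.** *Suppose Assumption 1 holds and $\bar x$ is a strict local minimizer of $G$. Suppose that for some $\delta>0$, no slice with $\|y-\bar y\|<\delta$ has a stationary point satisfying $\|x-\bar x\|<\delta$ and $0<\varphi_y(x)<\delta$. Then $(\bar x,\bar y)$ is a local saddle point:*

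$$F(\bar x,y)\le F(\bar x,\bar y)\le F(x,\bar y)\quad\text{for all }y\text{ and all }x\text{ near }\bar x.$$

**Remark 1.** Local minimax points need not be local saddle points (Jin et al., 2020). At such points, the normalized slices may carry no information about the exponent of $G$. Take any $G\in C^2(\mathbb R)$ with $-\frac12\le G''\le1$, and let $k$ be the convex conjugate of $G+x^2/2$. Then $F(x,y)=-x^2/2+xy-k(y)$ satisfies Assumption 1 and has max function $G$. Its normalized slices at $\bar x=0$ are $-x^2/2+xy$, whatever $G$ is.

## 4 Convergence analysis

### 4.1 Sequential convergence of Algorithm 1

In FFMDR, each client maximizes over its own dual variable. The method therefore addresses (1) with $y=(y_1,\dots,y_n)$ and $f(x,y)=\sum_if_i(x,y_i)$, where any weights are absorbed into the $f_i$. We require Assumption 1 for $f$ and for each $f_i$, and write $F_i=\max_{y_i}f_i(\cdot,y_i)$.

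**Algorithm 1** (FFMDR with exact local solves and full participation). Choose $x_i^0$ and $z^0$, and set $w_i^0=z^0$. For $t\ge0$, compute

$$x_i^{t+1}=x_i^t+z^t-w_i^t,\qquad w_i^{t+1}=\operatorname{Prox}_{\beta F_i}(x_i^{t+1}),$$
$$z^{t+1}\in\operatorname{Prox}_{\frac\beta ng}\Big(\frac1n\sum_{i=1}^n(2w_i^{t+1}-x_i^{t+1})\Big).$$

**Theorem 3.** *Suppose Assumption 1 holds, $G$ is bounded below and $0<\beta<1/(2L)$. Suppose Assumption 2 holds at a cluster point $\bar x$ of $\{z^t\}$, with $I(\omega)<\infty$. Then $z^t\to\bar x$.*

*If $\omega=\omega_\gamma$ and $\theta:=\alpha(1+\gamma)$, convergence is linear for $\theta=\frac12$, and*

$$\|z^t-\bar x\|\lesssim t^{-\frac{1-\theta}{2\theta-1}}\qquad\text{for }\tfrac12<\theta<1.$$

Our main result shows that Theorems 1 and 3 cannot be improved.

**Theorem 4.** *Let $\omega$ be a modulus with $\omega(0+)=0$. There is $L_0$ such that, for every $0<\beta<1/(2L_0)$, there are a starting point and a one-client instance*

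$$f(x,y)=\Phi(x)+y\,v_1-\tfrac12y^2,\qquad g=0,\qquad x\in\mathbb R^l,\quad l\le4,\quad y\in\mathbb R,$$

*with the following properties. Here $v_1$ is one coordinate of $x$.*

*(i) Assumption 1 holds with $L\le L_0$, and $\min G=0$. If $\alpha>\frac12$, then $f\in C^2$.*

*(ii) The iterates are bounded. Every cluster point of $\{z^t\}$ is a global minimizer at which Assumption 2 holds and $G$ does not have KL exponent $\alpha$.*

*(iii) If $I(\omega)<\infty$, then $w^t$ and $z^t$ converge to a point $\bar x$. For $t\ge1$, we have $G(w^t)>0$ and $\|\nabla G(w^t)\|\asymp\psi(G(w^t))$. For $\omega=\omega_\gamma$, the smallest KL exponent at $\bar x$ is $\theta=\alpha(1+\gamma)$, and*
$$\|z^t-\bar x\|\asymp t^{-\frac{1-\theta}{2\theta-1}}\qquad\text{for large }t.$$

*(iv) If $I(\omega)=\infty$, then the cluster points of $\{z^t\}$ form a circle.*

**Remark 2.** Take $\alpha=\frac12$. Uniform constants give linear convergence. Constants of order $\|y-\bar y\|^\gamma$ with $0<\gamma<1$ give the exact worst-case rate $t^{-(1-\gamma)/(2\gamma)}$. At $\gamma=1$, convergence can fail. A modulus equal to $r\log^p(1/r)$ near zero guarantees convergence exactly when $p>1$.

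Assumption 2 lets the constant decay but keeps the neighborhood fixed. The neighborhood cannot be allowed to shrink, however slowly.

**Proposition 2.** *Let $\varepsilon:(0,1]\to(0,1]$ be nondecreasing with $\varepsilon(0+)=0$. There is an instance satisfying Assumption 1, with $\bar x=0$ and scalar $\bar y=0$, that has the following properties. Inequality (2) holds with $c(y)$ constant, on $\|x\|\le1$ for $y=0$ and on $\|x\|\le\varepsilon(|y|)$ for $0<|y|\le1$. Nevertheless, $G$ has stationary points $x_j\to0$ with $G(x_j)>G(0)$ and $G(x_j)\to G(0)$.*

### 4.2 Preservation of the exponent

The instances of Theorem 4 are nonconvex and have nonisolated minimizers. With more structure, a definite amount of decay is harmless.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold at a stationary point $\bar x$ of $G$, and $\omega(r)/r^{1-\alpha}\to\infty$ as $r\downarrow0$. Then $G$ has KL exponent $\alpha$ at $\bar x$ in each of the following cases:*

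*(i) every slice $F(\cdot,y)$ is convex;*

*(ii) $G$ is semialgebraic and $\bar x$ is a strict local minimizer;*

*(iii) $f\in C^2$, $g=0$ and $\alpha=\frac12$.*

From the threshold onward, the full loss allowed by Theorem 1 occurs.

**Theorem 6.** *Let $\gamma\ge1-\alpha$ and $\theta=\alpha(1+\gamma)$. There is an instance with $l=2$, $d=1$, $g=0$ and convex slices that satisfies Assumptions 1 and 2, with $\omega=\omega_\gamma$, at a strict local minimizer of $G$. The smallest KL exponent there is $\theta$ if $\theta<1$. If $\theta\ge1$, no exponent below one exists.*

*The instance is semialgebraic if $\alpha,\gamma$ are rational and $\theta<1$. For $\alpha=\frac12$, the same exponents occur for an instance with $f\in C^2$ and possibly nonconvex slices.*

**Remark 3.** For convex slices, the worst-case order $1/(1-\theta)$ jumps from $q$ to $q^2$ at $\gamma=1-\alpha$. When $\alpha=\frac12$, no power modulus gives a worst-case exponent strictly between $\frac12$ and $\frac34$.

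## 5 Conclusion

For slice exponents in $[\frac12,1)$, we determined the cost of letting the KL constants decay near the maximizer. In general, any decay to zero can destroy the exponent, and finiteness of $I(\omega)$ is the exact condition that guarantees sequential convergence of Algorithm 1. In the three classes of Theorem 5, the exponent survives decay slower than $r^{1-\alpha}$. We have not treated exponents below $\frac12$, and our convergence upper bound does not cover inexact solves or partial participation.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2), 2005.

Anonymous. A fast federated method for minimax problems with sequential convergence guarantees. Manuscript under double-blind review, n.d.

H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116, 2009.

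J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18(2), 2007.

J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.*, 362(6), 2010.

Z. Chen, Y. Zhou, T. Xu, and Y. Liang. Proximal gradient descent-ascent: Variable convergence under KŁ geometry. *ICLR*, 2021.

C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

C. Josz and W. Ouyang. Computing Kurdyka-Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.

G. Li and T. K. Pong. Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18(5), 2018.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

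B. Ma, N. Xiao, and J. Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086, 2026.

T.-S. Phạm. Local minimizers of semi-algebraic functions from the viewpoint of tangencies. *SIAM J. Optim.*, 30(3), 2020.

Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*, 2025.

R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.*, 160, 1988.

A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 30(1), 2020.

J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

P. Yu, G. Li, and T. K. Pong. Kurdyka-Łojasiewicz exponent via inf-projection. *Found. Comput. Math.*, 22(4), 2022.

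## A Details for results in Section 3

Here and in Appendix C, normalize $\bar x=0$, $\bar y=0$ and $F(0,0)=0$. Then

$$-\tfrac{L_f}2\|y\|^2\le F(0,y)\le0,\qquad\|\nabla_yf(x,0)\|\le L_f\|x\|.\tag{4}$$

Moreover, $\partial\varphi_y(x)$ is a translate of $\partial\varphi_0(x)$ by a vector of norm at most $L_f\|y\|$.

### A.1 Proof of Theorem 1

Write $\Delta=G(x)\in(0,1)$, $y=y(x)$, $r=\|y\|\le\kappa\|x\|$ and $\epsilon=\operatorname{dist}(0,\partial G(x))$. Proposition 1 gives $\partial G(x)=\partial\varphi_y(x)$. By (4) and $\nabla_yf(x,y)=0$,

$$\Delta\le\varphi_y(x)\le\Delta+\tfrac{L_f}2r^2,\qquad\Delta-\tfrac{L_f}2r^2\le\varphi_0(x)\le\Delta.$$

Both slice values are below $\delta$ when $x$ and $\Delta$ are small. Fix $\eta>0$ with $L_f\eta^2\le1$ and $L_f\eta\le c/4$.

If $r\ge\eta\Delta^\alpha$, apply (2) to $\varphi_y$. Since $\omega$ is doubling,
$$\epsilon\ge c\,\omega(\eta\Delta^\alpha)\Delta^\alpha\gtrsim\psi(\Delta).$$

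If $r<\eta\Delta^\alpha$, then $r^2\le\eta^2\Delta$ because $\alpha\ge\frac12$. Hence $\varphi_0(x)\ge\Delta/2$. Applying (2) to $\varphi_0$ gives

$$\epsilon\ge c(\Delta/2)^\alpha-L_fr\ge\tfrac c4\Delta^\alpha\ge\tfrac c4\psi(\Delta).\qquad\square$$

### A.2 Proof of Theorem 2

The first inequality holds by the definition of $\bar y$. For the second, choose a closed ball $B$ about zero such that $G>0$ on $B\setminus\{0\}$. For $\lambda>0$, define

$$G_\lambda(x)=\max_y\{f(x,y)-\lambda\|y\|\}+g(x),\qquad V(\lambda)=\min_BG_\lambda\le0.$$

The maximizer $y_\lambda(x)$ is unique. Comparing its value with the value at $y=0$, strong concavity and (4) give $\|y_\lambda(x)\|\le2\kappa\|x\|$. By Danskin's theorem, the maximum is $C^1$ in $(x,\lambda)$, with partial derivatives $\nabla_xf(x,y_\lambda(x))$ and $-\|y_\lambda(x)\|$. In particular, $V$ is Lipschitz.

Let $x_\lambda$ be any minimizer, and put $y_\lambda=y_\lambda(x_\lambda)$. Testing the maximum at $y(x_\lambda)$ gives

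$$0\ge V(\lambda)\ge G(x_\lambda)-\kappa\lambda\|x_\lambda\|.$$

Since $G$ is closed and positive on $B\setminus\{0\}$, it follows that $x_\lambda\to0$ as $\lambda\downarrow0$. The same inequality then gives $V(\lambda)/\lambda\to0$.

For all $\lambda$ below some $\lambda_0>0$, the point $x_\lambda$ is interior to $B$, so $0\in\partial\varphi_{y_\lambda}(x_\lambda)$. After decreasing $\lambda_0$, we also have $\|x_\lambda\|,\|y_\lambda\|<\delta$ and

$$\varphi_{y_\lambda}(x_\lambda)=V(\lambda)+\lambda\|y_\lambda\|-F(0,y_\lambda)<\delta.$$

By hypothesis, this value is nonpositive. Hence (4) yields $V(\lambda)\le-\lambda\|y_\lambda\|$.

The function $\lambda'\mapsto G_{\lambda'}(x_\lambda)$ lies above $V$ and touches it at $\lambda$. Therefore $V'(\lambda)=-\|y_\lambda\|$ wherever $V$ is differentiable, and

$$\Big(\frac{V(\lambda)}\lambda\Big)'=\frac{-\lambda\|y_\lambda\|-V(\lambda)}{\lambda^2}\ge0\quad\text{for almost every }\lambda\in(0,\lambda_0).$$

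The ratio is locally Lipschitz and tends to zero at the origin, so $V(\lambda_0)\ge0$.

If $x\in B$ and $L_f\|x\|\le\lambda_0$, then $\|\nabla_yf(x,0)\|\le\lambda_0$, which means $y_{\lambda_0}(x)=0$. Thus $F(x,0)=G_{\lambda_0}(x)\ge0$. $\square$

## B Details for results in Section 4.1

### B.1 Proof of Theorem 3

For $t\ge1$ we have $x_i^t=w_i^t+\beta\nabla F_i(w_i^t)$. Hence $z^t$ minimizes

$$M_t(z)=g(z)+\sum_i\Big[F_i(w_i^t)+\langle\nabla F_i(w_i^t),z-w_i^t\rangle+\frac{\|z-w_i^t\|^2}{2\beta}\Big].$$

Put $E_t=M_t(z^t)$, $W^t=(w_i^t)_i$, $Z^t=(z^t,\dots,z^t)$ and $R_t=\|Z^t-W^t\|$. Smoothness and the optimality of $z^t$ give

$$G(z^t)\le E_t\le G(z^t)+R_t^2/\beta,\qquad\operatorname{dist}(0,\partial G(z^t))\lesssim R_t.\tag{5}$$

Let $\mathcal F(W)=\sum_iF_i(w_i)$, $a=W^{t+1}-W^t$ and $b=\beta(\nabla\mathcal F(W^{t+1})-\nabla\mathcal F(W^t))$. Then $a+b=Z^t-W^t$ and $\|b\|\le\beta L\|a\|$, so $\|a\|\asymp R_t$. Expanding $E_{t+1}\le M_{t+1}(z^t)$ gives

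$$\begin{aligned}E_{t+1}-E_t&\le\mathcal F(W^{t+1})-\mathcal F(W^t)-\langle\nabla\mathcal F(W^{t+1}),a\rangle+\frac{2\|b\|^2-\|a\|^2}{2\beta}\\&\le-\frac{(1-2\beta L)(1+\beta L)}{2\beta}\|a\|^2.\end{aligned}$$

Thus $E_t-E_{t+1}\gtrsim R_t^2$. Since $G$ is bounded below, $E_t$ converges and $R_t\to0$. Take a subsequence with $z^t\to\bar x$. Closedness of $G$ and the inequalities $G(z^t)\le E_t\le M_t(\bar x)$ show that the limit of $E_t$ is $G(\bar x)$.

Set $e_t=E_t-G(\bar x)$. If some $e_t$ vanishes, the iterates are eventually constant, so assume $e_t>0$. Let $t$ be large and $z^t$ close to $\bar x$. By (5), either $R_t^2\ge\beta e_t/2$ or $G(z^t)-G(\bar x)\ge e_t/2$. Use $\psi(e_t)\le\sqrt{e_t}$ in the first case and Theorem 1 in the second. In both cases $R_t\gtrsim\psi(e_t)$. Since $\psi$ is nondecreasing,

$$\|W^{t+1}-W^t\|\asymp R_t\lesssim\frac{e_t-e_{t+1}}{\psi(e_t)}\le\int_{e_{t+1}}^{e_t}\frac{d\Delta}{\psi(\Delta)}.\tag{6}$$

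Start at a sufficiently late index of the subsequence. Since $I(\omega)<\infty$, summing (6) shows by induction that all later iterates stay in the region where (6) holds. Therefore $z^t\to\bar x$, and $\|z^t-\bar x\|\lesssim\int_0^{e_t}d\Delta/\psi(\Delta)$.

For $\omega_\gamma$ we obtain $\|z^t-\bar x\|\lesssim e_t^{1-\theta}$ and $e_t-e_{t+1}\gtrsim e_t^{2\theta}$. If $\theta=\frac12$, the decay is geometric. Otherwise $e_{t+1}^{1-2\theta}-e_t^{1-2\theta}\gtrsim1$, which gives the stated rate. $\square$

### B.2 Proof of Theorem 4

We build a function $\phi$ that is steep everywhere off its zero set, while $\phi+v_1^2/2$ has a nearly flat valley. Its tilts $\phi+yv_1$ satisfy (2) because of Euler's identity. Estimates in $x$ are uniform on bounded sets, and we apply a cutoff at the end.

**Step 1: the height along the valley.** If $I(\omega)=\infty$, first replace $\omega$ by
$$\max\{\omega(r),\min\{r,1\}^{1/(q-1)}\}.$$
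This is a larger modulus that still tends to zero, so it suffices to verify Assumption 2 for it.

The integral still diverges. Indeed, if $\omega(h^{q-1})>h$ for all small $h$, nothing changes near zero. Otherwise $\omega(h_j^{q-1})\le h_j$ along some sequence $h_j\to0$. Each interval $[h_j/2,h_j]$ then contributes at least $\frac12$ to the last integral in (3).

Let $k$ be a smooth probability density supported in $[1,2]$, and put
$$\Omega(h)=\int\omega((h\xi)^{q-1})k(\xi)\,d\xi.$$
This function is smooth and nondecreasing on $(0,\infty)$. Doubling gives

$$\Omega(h)\asymp\omega(h^{q-1}),\qquad0\le h\Omega'(h)\lesssim\Omega(h),\qquad\Omega\le1,\qquad\Omega(0+)=0.$$

Solve $a'=-\Omega(a)$ with $a(0)=1$ on $(-\infty,\tau^*)$, where $\tau^*=\int_0^1dh/\Omega(h)>1$. Then $a$ is convex, decreases to zero, and satisfies $aa''\lesssim(a')^2$. Also, $\tau^*<\infty$ exactly when $I(\omega)<\infty$.

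*If $\tau^*<\infty$,* take $s\in\mathbb R$, $T(s)=s$ and $\sigma(\tau)=\tau$. Set $h(s)=a(s)$ for $s<\tau^*$ and $h(s)=0$ otherwise.

*If $\tau^*=\infty$,* take $s\in\mathbb R^2$ and set $h=0$ on the closed unit disc. Outside the disc, let $\vartheta$ be the polar angle and $\xi=1/(\|s\|-1)$. Define

$$T(s)=\xi-\sin(\xi-\vartheta),\qquad h(s)=a(T(s)),\qquad\sigma(\tau)=(1+1/\tau)(\cos\tau,\sin\tau).$$

Here
$$\|\nabla T\|^2=(1-\cos(\xi-\vartheta))^2\xi^4+\cos^2(\xi-\vartheta)/\|s\|^2\gtrsim1,$$
and $\|\nabla T\|^2+\|\nabla^2T\|\lesssim\xi^4$. Since $\Omega(h)\gtrsim h$ on $(0,1]$, the function $a$ decays exponentially. So does $|a'(\tau)|\le a(\tau-1)$. This decay dominates the powers of $\xi$, because $T\ge\xi-1$.

In both cases, $h$ is locally Lipschitz and is smooth on $\{h>0\}$, where

$$\Omega(h)\lesssim\|\nabla h\|\lesssim1,\qquad h\|\nabla^2h\|\lesssim1.\tag{7}$$

We also have $T(\sigma(\tau))=\tau$. The vector $N(\tau):=\nabla T(\sigma(\tau))$ equals $1$ in the first case and $(-\sin\tau,\cos\tau)/(1+1/\tau)$ in the second. It is therefore Lipschitz for $\tau\ge1$, and

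$$\|N(\tau)\|\to1,\qquad\sigma'(\tau)-N(\tau)\to0\qquad\text{as }\tau\uparrow\tau^*.\tag{8}$$

**Step 2: the cross-section.** Fix a smooth function $\chi$ that equals one on $[0,\frac14]$ and zero on $[\frac12,\infty)$. Let $e=(0,1)$, and let $D$ be the closed disc of radius $\frac12$ about $e$.

Let $\Psi:\mathbb R^2\to\mathbb R^2$ rotate the circle of radius $\rho$ about $e$ clockwise through the angle $\frac\pi2\chi(\rho)$. This diffeomorphism preserves $D$ and is the identity outside it. For $v=(v_1,v_2)$, put

$$P(v,h)=\frac{\|h\Psi(v/h)\|^q}{5q}\quad(h>0),\qquad P(v,0)=\frac{\|v\|^q}{5q},$$

and define $\phi(s,v)=P(v,h(s))$. The function $P$ is positively homogeneous of degree $q$. Since $0\notin D$,

$$\phi\asymp\|v\|^q,\qquad\|\nabla_v\phi\|\asymp\|v\|^{q-1}.\tag{9}$$

The derivative $P_h$ vanishes unless $v\in hD$. In that region, $\|v\|\asymp h$ and $|P_h|\lesssim h^{q-1}$. Near $e$, the map $\Psi$ is a rigid quarter turn, so

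$$P(v,h)=\frac{\big((h-v_1)^2+(h-v_2)^2\big)^{q/2}}{5q}\qquad\text{if }\|v/h-e\|\le\tfrac14.\tag{10}$$

The difference $\phi-\|v\|^q/(5q)$ vanishes on $\{h=0\}$ and is smooth elsewhere. By homogeneity and (7), its derivatives of order $j=0,1,2$ are $O(h^{q-j})$. Since $h$ is locally Lipschitz, $\phi$ has a locally Lipschitz gradient. If $q>2$, then $\phi\in C^2$.

**Step 3: the slices.** Put $\phi_y=\phi+yv_1$. We claim that for $0<|y|\le1$ and $v\ne0$,

$$\|\nabla\phi_y\|\gtrsim\omega(|y|)\,\frac{\phi_y+(q-1)\phi}{\|v\|}.\tag{11}$$

Euler's identity gives

$$\phi_y+(q-1)\phi=\langle v,\nabla_v\phi_y\rangle+hP_h\lesssim\|v\|\big(\|\nabla_v\phi_y\|+|P_h|\big).$$

It remains to prove $\omega(|y|)|P_h|\lesssim\|\nabla\phi_y\|$ for $v\in hD$. In this region, $\|\nabla_v\phi\|\le Mh^{q-1}$ for a constant $M$ depending only on $P$.

- If $|y|\ge2Mh^{q-1}$, then $\|\nabla_v\phi_y\|\ge Mh^{q-1}\gtrsim|P_h|$.
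- Otherwise $\omega(|y|)\lesssim\Omega(h)\lesssim\|\nabla h\|$, and $\|\nabla_s\phi_y\|=|P_h|\,\|\nabla h\|$.

This proves (11).

**Step 4: an approximate orbit.** The max function associated with $\phi$ is $G_0=\phi+v_1^2/2$. For $1\le\tau<\tau^*$ and $a=a(\tau)$, define $m,u>0$ by

$$m+\tfrac15m^{q-1}=a,\qquad u=\tfrac15m^{q-1}.$$

Then $u\asymp a^{q-1}$, $u\le a/5$ and $0\le du/da\le1$. Formula (10) applies near the point $\Gamma(\tau):=(\sigma(\tau),u,a)$. It gives

$$G_0(\Gamma)\asymp a^q,\qquad\nabla G_0(\Gamma)=-\epsilon\,(N,0,0),\qquad\epsilon(\tau):=u\,\Omega(a)\asymp\psi(a^q).\tag{12}$$

The function $\epsilon$ is nonincreasing. As $\tau\uparrow\tau^*$, we have $\epsilon=o(a)$ and $|\epsilon'|\lesssim\Omega(a)^2\to0$. By (8), we also have $\Gamma'=(N,0,0)+o(1)$.

Choose $\tau_0$ sufficiently close to $\tau^*$, and define

$$\tau_t-\beta\epsilon(\tau_t)=\tau_{t-1},\qquad p_t=\Gamma(\tau_t).$$

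Write $a_t=a(\tau_t)$ and $\epsilon_t=\epsilon(\tau_t)$. The map $\tau\mapsto\tau-\beta\epsilon(\tau)$ is continuous, strictly increasing, below the identity, and tends to $\tau^*$. Hence the sequence is well defined and $\tau_t\uparrow\tau^*$. Every $o(1)$ term below can be made uniformly small through the choice of $\tau_0$.

Integrating $\epsilon'$ and $\Gamma'$ over $[\tau_{t-1},\tau_t]$ gives $\epsilon_{t-1}/\epsilon_t=1+o(1)$ and

$$d_t:=\frac{p_{t-1}-p_t}\beta-\nabla G_0(p_t)=o(\epsilon_t).\tag{13}$$

We next show that $\|p_{t'}-p_t\|\ge\beta\epsilon_t/3$ for all $t'>t$. If $\tau_{t'}-\tau_t\le1$, then
$$\|\sigma(\tau_{t'})-\sigma(\tau_t)\|\ge(\tau_{t'}-\tau_t)/2\ge\beta\epsilon_{t+1}/2\ge\beta\epsilon_t/3.$$
Larger differences occur only on the spiral. There the radii differ by at least $1/(\tau_t(\tau_t+1))$, while $\epsilon_t$ is exponentially small in $\tau_t$.

**Step 5: making the orbit exact.** Define

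$$b(x)=\sum_{t\ge1}\langle d_t,x-p_t\rangle\,\chi\Big(\frac{4\|x-p_t\|}{\beta\epsilon_t}\Big).$$

The $t$-th term is supported in the ball of radius $\beta\epsilon_t/8$ about $p_t$. These balls are disjoint by Step 4. On the $t$-th ball, $\|v\|\asymp a_t$, and (13) gives

$$|b|=o(\epsilon_t^2)=o(a_t^q),\qquad\|\nabla b\|=o(\epsilon_t),\qquad\|\nabla^2b\|=o(1).\tag{14}$$

Hence the series converges in $C^2$. We may assume that $\|b\|_{C^2}\le1$ and $|b|\le\phi/2$.

Fix a smooth, nonnegative, compactly supported cutoff that equals one on an open ball containing the closure of $\Gamma([1,\tau^*))$. Let $\Phi$ be its product with $\phi+b$. Then Assumption 1 holds with $\mu=1$ and a bound $L_0$ that does not depend on $\beta$. The max function $G=\Phi+v_1^2/2$ is nonnegative and vanishes when $v=0$. This proves (i).

We now check Assumption 2 at any point $\bar x=(\bar s,0)$ in that ball. There $\bar y=0$, and locally $\varphi_y=\phi_y+b$. For $y=0$, inequality (2) follows from (9) and (14).

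Suppose $y\ne0$ and $\varphi_y>0$. Then $v\ne0$ and $\phi_y+(q-1)\phi\ge\varphi_y+\phi/2$. Since $\|v\|\lesssim\phi^{1/q}$, inequality (11) yields

$$\|\nabla\phi_y\|\gtrsim\omega(|y|)(\varphi_y+\phi)^\alpha.\tag{15}$$

Outside the balls, this proves (2). On the $t$-th ball, we also have $\|\nabla\phi_y\|\gtrsim\epsilon_t$. Indeed, this follows from (9) if $|y|\le\|\nabla_v\phi\|/2$. Otherwise $|y|\gtrsim a_t^{q-1}$, and it follows from (15). By (14), we obtain $\|\nabla\varphi_y\|\ge\frac12\|\nabla\phi_y\|$, so (2) holds there too.

**Step 6: the iterates.** By (13), we have $p_{t-1}=p_t+\beta\nabla G(p_t)$. Since $\beta L<1$, this means $p_t=\operatorname{Prox}_{\beta G}(p_{t-1})$. Starting Algorithm 1 at $x^0=p_0$ therefore gives

$$w^t=p_t,\qquad z^t=2p_t-p_{t-1}\qquad(t\ge1).$$

Since $b(p_t)=0$, relations (12) and (13) give $G(w^t)\asymp a_t^q$ and $\|\nabla G(w^t)\|\asymp\psi(G(w^t))$. In particular, $\|\nabla G(w^t)\|/G(w^t)^\alpha\to0$. As $z^t-w^t\to0$, this proves (ii).

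If $\tau^*=\infty$, then $\tau_t\to\infty$ with increments tending to zero. The cluster set is $\{(s,0):\|s\|=1\}$, which proves (iv).

If $\tau^*<\infty$, both sequences converge to $\bar x=(\tau^*,0,0)$. For $\omega_\gamma$, the gradient estimate and Theorem 1 show that the smallest exponent is $\theta$.

For the rate, put $\ell_t=\tau^*-\tau_t$ and $\nu=\theta/(1-\theta)>1$. Then

$$\ell_t=\int_0^{a_t}\frac{dh}{\Omega(h)}\asymp a_t^{q(1-\theta)},\qquad\ell_{t-1}-\ell_t=\beta\epsilon_t\asymp\ell_t^\nu.$$

Consequently $\ell_t^{1-\nu}-\ell_{t-1}^{1-\nu}\lesssim1$, so $\ell_t\gtrsim t^{-(1-\theta)/(2\theta-1)}$. For large $t$, the first coordinate gives $\|z^t-\bar x\|\ge\ell_t-\beta\epsilon_t\ge\ell_t/2$. Theorem 3 supplies the matching upper bound. $\square$

### B.3 Proof of Proposition 2

Use Step 2 with a smooth function $h\ge0$ on $\mathbb R$ that consists of disjoint bumps with maxima at $s_j=2^{-j}$. Since $\varepsilon(0+)=0$, their positive heights can be chosen so small that $2Mh(s)^{q-1}\le r$ whenever $|s|\le\varepsilon(r)$.

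On $\|x\|\le\varepsilon(|y|)$, only the first alternative in Step 3 occurs. Hence (11) holds without the factor $\omega(|y|)$. Together with (9), this gives (2) with a uniform constant, also for $y=0$.

Since $h'(s_j)=0$, the calculation in (12) gives a stationary point of $G_0$ over each $s_j$. These points tend to zero, and their values are positive and of order $h(s_j)^q$. A cutoff as in Step 5 gives Assumption 1. $\square$

## C Details for results in Section 4.2

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, $\omega(r)/r^{1-\alpha}\to\infty$, and zero is a local minimizer of $\varphi_0$. Let $Z$ be the zero set of $\varphi_0$ in a sufficiently small closed ball about zero. Then $G=0$ on $Z$, and $G(x)\gtrsim\operatorname{dist}(x,Z)^q$ near zero.*

*Proof.* Each $z\in Z$ is a local minimizer of $\varphi_0$, so $\operatorname{dist}(0,\partial\varphi_y(z))\le L_f\|y\|$. Suppose that $b:=\nabla_yf(z,0)\ne0$, and take $y=rb/\|b\|$. For small $r$, smoothness and (4) give $r\|b\|/2\le\varphi_y(z)<\delta$. Then (2) implies
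$$c\,\omega(r)(r\|b\|/2)^\alpha\le L_fr,$$
which contradicts the hypothesis on $\omega$. Thus $b=0$. It follows that $y(z)=0$ and $G(z)=0$.

Now take $x_0$ near zero with $\rho=\operatorname{dist}(x_0,Z)>0$, and put $\eta=c/(2q)$. Suppose that $\varphi_0(x_0)^{1/q}<\eta\rho/2$. Minimize $\varphi_0^{1/q}+\eta\|\cdot-x_0\|$ over the closed ball of radius $\rho/2$ about $x_0$. A minimizer $x_1$ is interior and satisfies $0<\varphi_0(x_1)<\delta$. The sum and chain rules give

$$\operatorname{dist}(0,\partial\varphi_0(x_1))\le q\eta\,\varphi_0(x_1)^\alpha=\tfrac c2\varphi_0(x_1)^\alpha,$$

contrary to (2). Hence $G(x_0)\ge\varphi_0(x_0)\ge(\eta\rho/2)^q$. $\square$

### C.1 Proof of Theorem 5

**(i)** Stationarity and convexity imply that zero minimizes $\varphi_0$, so Lemma 1 applies. The function $G$ is convex. For $x$ near zero and $\xi\in\partial G(x)$, it follows that

$$G(x)\le\|\xi\|\operatorname{dist}(x,Z)\lesssim\|\xi\|\,G(x)^{1/q}.$$

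This is the KL inequality with exponent $\alpha$.

**(ii)** By Theorem 2, zero is a local minimizer of $\varphi_0$. Lemma 1 and strict minimality give $Z=\{0\}$ and $G(x)\gtrsim\|x\|^q$. It therefore suffices to show that $G(x)\lesssim\|x\|\|\xi\|$ for $\xi\in\partial G(x)$, whenever $\|x\|$ and $G(x)>0$ are small.

If this fails, semialgebraic choice gives semialgebraic curves $x(t)$ and $\xi(t)\in\partial G(x(t))$, defined for $t>0$, with

$$\|x(t)\|<t,\qquad0<G(x(t))<t,\qquad\|x(t)\|\|\xi(t)\|<t\,G(x(t)).$$

We use the projection formula of Bolte et al. (2007). It states that the domain of a closed semialgebraic function has a finite semialgebraic stratification with two properties. The function is $C^1$ on each stratum, and each subgradient projects onto the gradient along that stratum.

For small $t$, the curve $x(t)$ is $C^1$ and stays in one stratum. Thus $\frac d{dt}G(x(t))=\langle\xi(t),x'(t)\rangle$. The Puiseux expansions of $x(t)$ and $G(x(t))$ now give

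$$G(x(t))\asymp t\,\tfrac d{dt}G(x(t))\le t\|\xi(t)\|\|x'(t)\|\lesssim\|\xi(t)\|\|x(t)\|<t\,G(x(t)).$$

This is impossible for small $t$.

**(iii)** Let $A=\nabla_{xx}^2f(0,0)$. Write $x=(v,w)$ with $w\in\ker A$ and $v\in(\ker A)^\perp$. Near zero, the implicit function theorem solves $\nabla_vf=0$ by a $C^1$ map $v(w,y)$. Put $R_y(w)=\varphi_y(v(w,y),w)$. Since $\nabla_{vv}^2f$ stays close to an invertible matrix,

$$\varphi_y(v,w)\le R_y(w)+\tfrac{L_f}2\|v-v(w,y)\|^2\le R_y(w)+C\|\nabla\varphi_y(v,w)\|^2.\tag{16}$$

We show that $R_y\le0$ on a fixed neighborhood for all small $y$. By (2), we have $\|\nabla R_y\|\ge c(y)\sqrt{R_y}$ wherever $R_y>0$. This settles the case $\ker A=\{0\}$.

Otherwise, suppose $R_y(w_0)>0$ for some small $w_0$. For small $\rho$, maximize
$$\sqrt{\max\{R_y(w),0\}}-\tfrac{c(y)}4\|w-w_0\|$$
over $\|w-w_0\|\le\rho$. The maximum is positive. It cannot be attained in the interior, because $\|\nabla\sqrt{R_y}\|\ge c(y)/2$ wherever $R_y>0$. Therefore

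$$\max_{\|w-w_0\|\le\rho}R_y(w)\ge c(y)^2\rho^2/16.\tag{17}$$

We have $v(w,0)=o(\|w\|)$, and hence $R_0(w)=o(\|w\|^2)$. If $R_0$ were positive arbitrarily near zero, this would contradict (17) with $y=0$. So we can fix $\rho>0$ such that $R_0\le0$ on $\|w\|\le2\rho$.

On that ball, $R_y\le C\|y\|$. If $R_y(w_0)>0$ with $\|w_0\|\le\rho$, then (17) gives $\omega(\|y\|)^2\lesssim\|y\|$. This is impossible for small $y\ne0$.

Thus (16) gives Assumption 2 with $\omega\equiv1$, and Theorem 1 completes the proof. $\square$

### C.2 Proof of Theorem 6

Write $x=(s,u)$. Near zero, define

$$f(x,y)=\Theta(h(s)-u)+yu-\tfrac12y^2,\qquad\Theta(m)=\tfrac1q\max\{m,0\}^q.$$

If $\theta<1$, take $h(s)=|s|^k$, where $1/k=1-(q-1)\gamma$. The condition $\gamma\ge1/q$ gives $k\ge q\ge2$. If $\theta\ge1$, take $h(s)=e^{-1/s^2}$ with $h(0)=0$. In both cases, $h$ is convex on $[-\frac12,\frac12]$ and $|h'|\gtrsim h^{(q-1)\gamma}$ there.

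Continue $h$ and $\Theta$ along their tangent lines outside this interval. Then Assumption 1 holds and all slices are convex. The function $f$ is semialgebraic if $\theta<1$ and $\alpha,\gamma$ are rational.

For the $C^2$ instance with $q=2$, use $\Theta(m)=m^2/2$ instead. Multiply the first term of $f$ by a smooth cutoff that is supported near zero and equals one on a smaller neighborhood. The rest of the proof covers both choices.

Put $m=h(s)-u$. Near zero,

$$\varphi_y=\Theta(m)+yu,\qquad\partial_u\varphi_y=y-\Theta'(m),\qquad\partial_s\varphi_y=\Theta'(m)h'(s).$$

For $y=0$, inequality (2) follows from $|\Theta'|=(q\Theta)^\alpha$. Now let $0<|y|\le1$ and $\varphi_y>0$.

If $|y-\Theta'(m)|\ge|y|/2$, then $\alpha+\gamma\ge1$ gives

$$|y|^\gamma\varphi_y^\alpha\le|\Theta'(m)|+|y|\le5|\partial_u\varphi_y|.$$

Otherwise, $m$ and $y$ have the same sign and $\Theta(m)=m\Theta'(m)/q\le\frac34my$. Hence $0<\varphi_y\le yh-my/4$. This forces $y>0$ and $0<m<4h$, so $y\asymp m^{q-1}\lesssim h^{q-1}$. Using $(q-1)(1-\alpha)=\alpha$, we obtain

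$$y^\gamma\varphi_y^\alpha\le y\cdot y^{\alpha+\gamma-1}h^\alpha\lesssim y\,h^{(q-1)\gamma}\lesssim|\partial_s\varphi_y|.$$

Thus Assumption 2 holds with $\omega_\gamma$.

The max function $G=\Theta(h(s)-u)+u^2/2$ has a strict local minimum at zero. For small $s\ne0$, choose $m>0$ with $m+m^{q-1}=h(s)$, and set $u=m^{q-1}$. Along this curve,

$$G\asymp h^q,\qquad\|\nabla G\|\asymp h^{q-1}|h'|.$$

For $h=|s|^k$, this gives $\|\nabla G\|\asymp G^\theta$. By Theorem 1, the smallest exponent is therefore $\theta$. For $h=e^{-1/s^2}$, it gives $\|\nabla G\|\asymp G/|s|^3$, which is $o(G^{\theta'})$ for every $\theta'<1$. $\square$
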